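# Entropy-Stratified Propagation: Optimal Smooth Equivariant Networks for Approximate Motif Counts, and Motifs Countable Below Their Submodular Width

Claude

*Autonomous unpublished manuscript*

## Abstract

How many messages does a graph neural network need in order to aggregate over a given motif? We study this question for a fixed connected motif $F$ in node-typed graphs with $m$ weighted edges. Our networks are equivariant, and their wiring may depend arbitrarily on the graph but not on the weights.

For smooth networks that approximate the weighted motif count within a multiplicative factor, the optimal size exponent is exactly the entropic width of $F$. It is attained, after polynomial preprocessing, by stratifying the occurrences of the motif. The lower bound is unconditional and allows any depth and hidden dimension. For arbitrary, possibly discontinuous updates we prove a second lower bound, which is tight for cliques and cycles. Both results have analogues on graphs of bounded degeneracy.

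Stratification also gives faster algorithms. We construct motifs with $300r$ vertices and submodular width at least $69r$ that can be counted exactly in time $\tilde O(m^{69r-r/11})$, preprocessing included. Hence submodular width is not the optimal exponent for combinatorial motif algorithms.

## 1 Introduction

Graph Neural Networks (GNNs) that pass messages only along edges are bounded by the 1-dimensional Weisfeiler-Leman (1-WL) test. Stronger architectures also pass messages between tuples, subgraphs or motifs, at a higher cost. Invariant-Stratified Propagation (ISP), due to Hevapathige, Zehmakan, Wijesinghe and Halgamuge [14], keeps this cost low by grouping nodes into invariant strata and aggregating over triangles. Its authors leave open the choice of invariants, the selection of other motifs, and efficiency on denser graphs. Three gaps lie behind these questions:

- **The Cost of a Motif.** Expressivity results describe what a particular architecture can count. They do not say how small the best architecture for a given motif can be.
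- **The Choice of Strata.** Many invariants are available, and there is no criterion for when one of them is optimal.
- **The Submodular Width Barrier.** Splitting by degrees detects a typed motif $F$ in time $\tilde O(m^{\mathrm{subw}(F)})$, where $\mathrm{subw}$ is the submodular width [1, 16]. Bringmann and Gorbachev [5] ask whether this is optimal. They report knowing no pattern for which a combinatorial algorithm, meaning one that avoids fast matrix multiplication, does better.

In this paper we introduce Entropy-Stratified Propagation (ESP). It stratifies the occurrences of a motif so that, within each stratum, the number of messages is governed by the entropies of a random occurrence. Our main contributions are:

- **An Exact Cost Exponent.** Among smooth equivariant networks wired independently of the edge weights, the optimal size exponent for multiplicatively approximating the typed count is the entropic width (Theorems 4.1 and 4.2). An oriented variant gives the exponent on $d$-degenerate graphs, for every sufficiently large fixed $d$ (Theorem 4.4).
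- **A Lower Bound for Arbitrary Updates.** Without smoothness, even detecting the motif needs an exponent given by a bramble variant of entropic width. This is at least half the entropic width, and it is exact for cliques and cycles (Theorem 4.3 and Corollary 4.5).
- **An Algorithm Below Submodular Width.** For an explicit family of motifs, stratification gives a deterministic combinatorial algorithm whose exponent is below the submodular width by an amount linear in the size of the motif (Theorem 4.6).

## 2 Related Work

### 2.1 Expressivity and Cost of Equivariant Networks

Homomorphism counts characterize the WL hierarchy [11] and many GNN architectures [20]. Sparse higher-order networks reduce the number of stored tuples [17]. Lower bounds for symmetric circuits combine support theorems with Cai–Fürer–Immerman (CFI) graphs [6, 10], and Dawar, Pago and Seppelt relate small symmetric algebraic circuits to bounded treewidth [8]. The link between CFI graphs and cops-and-robber games appears in [9].

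These circuit bounds assume symmetry under large groups of relabellings, and they measure size by the number of nodes. Our networks may be tailored to one sparse graph and need respect only its automorphisms. We follow the support-and-CFI method, but hide a constant-size gadget on a single random occurrence of the motif.

### 2.2 Stratification and Width Measures

Degree splitting appears in the cycle algorithms of Alon, Yuster and Zwick [3]. It underlies submodular width [16] and the PANDA algorithm [1]. The PANDA paper also considers entropic bounds, and uses the Zhang–Yeung inequality [21] to separate them from polymatroid bounds. Lanzinger, Merkl and Suciu separate entropic from submodular width [15]. Clique embeddings give conditional lower bounds that match submodular width for many patterns [4, 12].

The closest result is due to Fan, Koutris and Zhao [13]. They show that entropic width determines the size of tropical circuits for conjunctive queries. Our upper bound is a canonical version of theirs, using a partition into nearly uniform parts in the spirit of [2, 16]. Our hard graphs use the quasi-uniform construction of Chan and Yeung [7].

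Two things are new here. First, our lower bounds allow subtraction and general nonlinear updates, whereas tropical circuits are monotone. Second, small circuits need not be quick to construct, and Theorem 4.6 gives a saving in actual running time.

## 3 ESP Framework

A *motif* $F$ is a connected simple graph on $[k]=\{1,\dots,k\}$, where $k\ge2$. A *typed graph* $G$ is a simple graph with $m\ge2$ edges in which every node has a type in $[k]$. Isomorphisms preserve types.

An *occurrence* of $F$ is a tuple $a=(a_1,\dots,a_k)$ such that $a_i$ has type $i$, and $a_ia_j\in E(G)$ whenever $ij\in E(F)$. For edge weights $x$, the *weighted count* is
$$M(x)=\sum_{\text{occurrences }a}\ \prod_{ij\in E(F)}x_{a_ia_j}.$$

For $X\subseteq[k]$, we write $a_X$ for the restriction of a tuple and $R_X=\{a_X:a\in R\}$ for the projection of a set of tuples. Logarithms have base 2. The notation $\tilde O$ hides constants and powers of $\log m$ that depend on $F$. Appendix A recalls tree decompositions, brambles and entropy.

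### 3.1 Equivariant Networks

**Definition 3.1 (Equivariant Network).** A *network* on $G$ is a finite directed acyclic graph of gates. Each gate holds a real vector of some finite dimension and is of one of three kinds:

1. an *input gate* holds $x_e$, and there is exactly one for each edge $e$;
2. a *sum gate* adds a set of arguments;
3. an *update gate* applies an arbitrary function to an ordered list of arguments.

One scalar gate $y$ is the output. The *size* is the number of gates plus the number of arcs.

The network is *equivariant* if $\mathrm{Aut}(G)$ acts on its gates, extending the action on edges, fixing $y$, and preserving kinds, functions, arcs and argument order. It is *smooth* if every update function is $C^\infty$ near the argument that it receives when $x=0$.

The model covers message passing on any computation graph built equivariantly from $G$. This includes tuple and subgraph liftings, rewiring, virtual nodes, invariant encodings, and invariant strata as in ISP. Means and softmax attention are built from sums and smooth updates. On binary inputs, every multiset aggregator is a sum of one-hot encodings followed by an update.

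**Definition 3.2 (Tasks).** A network *approximates* $F$ if, for some finite $K$,
$$M(x)\le y(x)\le K\,M(x)\qquad\text{for all }x\in[0,1]^{E(G)}.$$
It *detects* $F$ if, for $x\in\{0,1\}^{E(G)}$, the value $y(x)$ determines whether $M(x)>0$.

Exact counting implies approximation, which implies detection.

### 3.2 ESP Algorithm

The algorithm peels a set of tuples layer by layer. The invariant attached to a tuple records how many remaining tuples agree with it on each set of coordinates.

**Algorithm 1 (Entropy Stratification).** *Input:* a set $R$ of $k$-tuples. While $R\ne\emptyset$:

1. Give each $a\in R$ the profile $(j_X(a))_{X\subseteq[k]}$, where $j_X(a)=\lfloor\log|\{b\in R:b_X=a_X\}|\rfloor$.
2. Choose the most frequent profile, breaking ties lexicographically.
3. Output the tuples with this profile as a stratum, and remove them from $R$.

**Proposition 3.3 (Entropy Controls Size).** Let $|R|\le n$, where $n\ge2$, and put $\Lambda=(1+\log n)^{2^k}$. Algorithm 1 commutes with isomorphisms and outputs at most $1+\Lambda\ln n$ strata. For every stratum $S$ and every $X\subseteq[k]$,
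$$|S_X|\le2\Lambda\cdot2^{H(X)},$$
where $H(X)$ is the entropy of $a_X$ for a uniformly random $a\in S$.

### 3.3 ESP Network

Fix a list $\mathcal T$ of the rooted tree decompositions of $F$ with at most $k$ bags. In each of them, assign every edge of $F$ to one bag containing it.

Run Algorithm 1 on the set of all occurrences. Send each stratum $S$ to the first $T\in\mathcal T$ that minimizes the largest projection of $S$ onto a bag. Let $R^T$ be the union of the strata sent to $T$.

A node $p$ of $T$ with bag $\beta_p$ has the *table* $R^T_{\beta_p}$. For each entry $b$ of this table, the network computes
$$z_p(b)=\prod_{ij\text{ assigned to }p}x_{b_ib_j}\prod_{c\text{ child of }p}\mu_c(b_{\beta_c\cap\beta_p}),\qquad \mu_c(b')=\sum_{b''\text{ extends }b'}z_c(b''),\tag{1}$$
where $b''$ ranges over the table of $c$. The output is the sum of all root values over all $T\in\mathcal T$.

## 4 Theoretical Analysis

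We establish the optimal size, its analogue on sparse graphs, and the gain in running time. All proofs are in Appendix B.

### 4.1 Expressive Power at a Given Cost

Let $Z=(Z_1,\dots,Z_k)$ be a finitely supported random tuple. Write $H(X)$ for the entropy of $Z_X$, and put $\eta=\max_{e\in E(F)}H(e)$. The *entropic width* and its bramble variant are
$$\mathrm{entw}(F)=\sup_{Z:\,\eta>0}\ \min_T\ \max_{\beta\text{ bag of }T}\frac{H(\beta)}{\eta},\qquad \mathrm{ebw}(F)=\sup_{Z:\,\eta>0}\ \max_{\mathcal B}\ \min_{X\text{ covers }\mathcal B}\frac{H(X)}{\eta}.$$
Here $T$ ranges over the tree decompositions of $F$, and $\mathcal B$ over its brambles. We have $1\le\mathrm{ebw}(F)\le\mathrm{entw}(F)\le\mathrm{subw}(F)$.

**Theorem 4.1 (Size of ESP).** For every motif $F$ and typed graph $G$, the ESP network is smooth and equivariant, and it approximates $F$ with a factor $K$ depending only on $F$. It has scalar gates, depth $O(k)$ and size $\tilde O(m^{\mathrm{entw}(F)})$. It can be constructed in time $\tilde O(m^k)$.

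No other choice of invariants or wiring gives a smooth network with a better exponent.

**Theorem 4.2 (Optimality Among Smooth Networks).** For every motif $F$ and $\varepsilon>0$, there are typed graphs with arbitrarily large $m$ on which every smooth equivariant network approximating $F$ has size greater than $m^{\mathrm{entw}(F)-\varepsilon}$. The depth, the dimensions and the factor $K$ may all depend on the graph.

The next bound also covers ReLU networks and WL-style hashing.

**Theorem 4.3 (Arbitrary Updates).** For every motif $F$ and $\varepsilon>0$, there are typed graphs with arbitrarily large $m$ on which every equivariant network detecting $F$ has size greater than $m^{\mathrm{ebw}(F)-\varepsilon}$. Moreover, $\mathrm{ebw}(F)\ge\mathrm{entw}(F)/2$.

### 4.2 Graphs of Bounded Degeneracy

The efficiency of ISP rests on bounded degeneracy, so we treat this case separately. Call $Z$ *oriented* if $[k]$ can be ordered so that, on every edge of $F$, the later variable is a function of the earlier one. Define $\mathrm{entw}^{\to}$ and $\mathrm{ebw}^{\to}$ by restricting the two suprema to oriented $Z$.

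**Theorem 4.4 (Sparse Graphs).** Fix $d\ge k2^{k+1}$. On $d$-degenerate typed graphs, the size bounds of Theorems 4.1–4.3 hold with $\mathrm{entw}^{\to}$ and $\mathrm{ebw}^{\to}$ in place of $\mathrm{entw}$ and $\mathrm{ebw}$. For the upper bound, occurrences are first split by the degeneracy layers of their nodes, and the hidden constants depend on $d$.

**Corollary 4.5 (Cliques and Cycles).** For equivariant detection with arbitrary updates, the optimal size exponent is $k/2$ for $K_k$ and $2-1/\lceil k/2\rceil$ for $C_k$. On $d$-degenerate graphs, with $d$ as in Theorem 4.4, it is $1$ for $K_k$ and $3/2$ for $C_6$.

Thus the linear cost of triangle aggregation on sparse graphs does not extend to 6-cycles, which are among the alternative motifs tested in [14].

### 4.3 Time Complexity

Theorem 4.1 does not charge the preprocessing to the size of the network. For some motifs it is enough to stratify a small part, and the whole computation becomes cheap.

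**Theorem 4.6 (Below Submodular Width).** For every integer $r\ge1$, there is an explicit motif $F_r$ with $300r$ vertices such that:

1. $\mathrm{subw}(F_r)\ge69r$;
2. given the edge list of a typed graph with weights in any commutative semiring, the weighted count of $F_r$ can be computed exactly and deterministically with $\tilde O(m^{69r-r/11})$ word and semiring operations.

The algorithm uses only enumeration, sorting and recurrence (1). By the choice of semiring, it detects $F_r$, counts its occurrences, or finds the minimum weight of an occurrence. The saving comes from a non-Shannon inequality, which holds in every stratum but fails for the polymatroid witnessing statement 1.

## 5 Conclusion, Limitations, and Future Work

Stratifying occurrences attains the optimal exponent for multiplicative approximation of typed motif counts by smooth equivariant networks. For some motifs it also beats submodular width in running time.

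The results have limits. The lower bounds do not cover wiring that depends on the edge weights, or symmetry breaking by node identifiers. Theorem 4.2 uses multiplicative accuracy near $x=0$, so it does not address additive error. For arbitrary updates, we determine the detection exponent only when $\mathrm{ebw}(F)=\mathrm{entw}(F)$. We also leave open the exponent of exact counting for general motifs, and the question of which motifs can be detected in time $\tilde O(m^{\mathrm{entw}(F)})$ with preprocessing included. The hidden factors are large, and we make no empirical claims.

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.

[2] N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. European J. Combin., 2007.

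[3] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.

[4] K. Bringmann, E. Gorbachev. A fine-grained classification of subquadratic patterns for subgraph listing and friends. STOC 2025.

[5] K. Bringmann, E. Gorbachev. Separations between submodular-like graph widths. arXiv:2611.17307.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] T. H. Chan, R. W. Yeung. On a relation between information inequalities and group theory. IEEE Trans. Inf. Theory, 2002.

[8] A. Dawar, B. Pago, T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. arXiv preprint, 2025.

[9] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.

[10] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. ICALP 2020.

[11] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.

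[12] A. Z. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. ICALP 2023.

[13] A. Z. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. PODS 2024.

[14] A. Hevapathige, A. N. Zehmakan, A. Wijesinghe, S. Halgamuge. Invariant-stratified propagation for expressive graph neural networks. arXiv:2603.01388.

[15] M. Lanzinger, T. C. Merkl, D. Suciu. Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width. arXiv:2609.40018.

[16] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. J. ACM, 2013.

[17] C. Morris, G. Rattan, S. Kiefer, S. Ravanbakhsh. SpeqNets: sparsity-aware permutation-equivariant graph networks. ICML 2022.

[18] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. J. Combin. Theory B, 1993.

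[19] T. M. Cover, J. A. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.

[20] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. ICLR 2024.

[21] Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. IEEE Trans. Inf. Theory, 1998.

# Appendix

## A Background

### A.1 Tree Decompositions and Brambles

A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. We use these standard facts:

- Pairwise intersecting subtrees share a node, so every clique lies in a bag.
- The intersection of two adjacent bags separates the two sides of the tree edge between them.
- Contracting redundant bags leaves at most $k$ of the original bags.

A *bramble* is a nonempty family of nonempty connected vertex sets, any two of which have connected union. A set *covers* the bramble if it meets every member. In every tree decomposition, some bag covers the bramble. A graph of treewidth $w$ has a bramble whose covers all have at least $w+1$ vertices [18].

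### A.2 Entropy and Polymatroids

A *polymatroid* is a monotone submodular set function $g$ with $g(\emptyset)=0$. Entropy is a polymatroid. The *submodular width* $\mathrm{subw}(F)$ is the maximum of $\min_T\max_\beta g(\beta)$ over all polymatroids on $[k]$ with $g(e)\le1$ for every edge $e$.

Suppose a distribution has entropy $H$, at most $q$ values, and probabilities that are multiples of $1/N$. Then the number of length-$N$ sequences with exactly these frequencies lies between $(N+1)^{-q}2^{NH}$ and $2^{NH}$ [19, Chapter 11].

The Zhang–Yeung inequality [21] states that any four finitely supported random variables satisfy
$$2I(C;D)\le I(A;B)+I(A;CD)+3I(C;D\mid A)+I(C;D\mid B).$$
Expanded into entropies, it reads
$$\begin{aligned}&H(A)+2H(C)+2H(D)+H(AB)+4H(ACD)+H(BCD)\\&\qquad\le3H(AC)+3H(AD)+3H(CD)+H(BC)+H(BD).\end{aligned}\tag{2}$$

## B Proofs

### B.1 The ESP Construction

**Proof of Proposition 3.3.** Every choice in Algorithm 1 depends only on counts, so the algorithm commutes with isomorphisms. There are at most $\Lambda$ profiles. Each step therefore removes at least a $1/\Lambda$ fraction of the remaining tuples, which gives the bound on the number of strata.

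Suppose $S$, with profile $(j_X)$, is removed from the current set $R$. Each element of $S_X$ has at least $2^{j_X}$ extensions in $R$, so $|S_X|\le|R|/2^{j_X}$. It also has fewer than $2^{j_X+1}$ extensions in $S$. Its probability under the uniform distribution on $S$ is thus at most
$$\frac{2^{j_X+1}}{|S|}\le\frac{2\Lambda\,2^{j_X}}{|R|}\le\frac{2\Lambda}{|S_X|}.$$
Hence $H(X)\ge\log(|S_X|/2\Lambda)$. ∎

**Proof of Theorem 4.1.** Each coordinate of an occurrence has at most $m$ possible values. The occurrences can therefore be listed and stratified, by sorting, in time $\tilde O(m^k)$.

In every stratum $S$ we have $H(e)\le\log m$ for all $e\in E(F)$. So some decomposition has $H(\beta)\le\mathrm{entw}(F)\log m$ for all its bags. This also holds when $\eta=0$, since then all entropies vanish. By Proposition 3.3, the decomposition chosen for $S$ has $|S_\beta|=\tilde O(m^{\mathrm{entw}(F)})$ for every bag. There are $\tilde O(1)$ strata, and (1) uses $O_F(1)$ gates and arcs per table entry. This proves the size bound.

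By distributivity, the root values of $T$ add up to the sum of $\prod_{ij\in E(F)}x_{a_ia_j}$ over all tuples $a$ whose restrictions belong to all tables of $T$. Every such tuple is an occurrence, because every edge of $F$ lies in a bag. Every member of $R^T$ is such a tuple. Thus each occurrence is counted between $1$ and $|\mathcal T|$ times.

All updates are products, and the depth is $O(k)$. Automorphisms preserve the tables, so they act on the gates as required. ∎

### B.2 Hiding an Occurrence

Put $t=2^{k+1}$. For a typed graph $G_0$, let $G_0[t]$ replace each node by $t$ twins of the same type, and each edge by a complete bipartite graph. Let $A_v$ be the alternating group on the twins of $v$. Then $L=\prod_vA_v$ is a subgroup of $\mathrm{Aut}(G_0[t])$.

For a gate $u$ of an equivariant network on $G_0[t]$, define
$$\mathrm{supp}(u)=\{v\in V(G_0):\text{some element of }A_v\text{ moves }u\}.$$

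**Lemma B.1 (Supports).** In an equivariant network of size $s$ on $G_0[t]$:

1. every support has at most $2\log s$ elements;
2. gates in the same $L$-orbit have the same support;
3. the support of an update gate contains the supports of its arguments;
4. the support of an input gate over an edge $vv'$ of $G_0$ is $\{v,v'\}$.

*Proof.* Statement 2 holds because each $A_v$ is normal in $L$. Statement 3 holds because an element fixing an update gate fixes each of its arguments. Statement 4 is immediate.

For statement 1, let $J\le L$ be the stabilizer of the gate. Its index is at most $s$. Order $V(G_0)$, and let $J_{\ge v}$ consist of the elements of $J$ that are trivial in all coordinates before $v$. Define $J_{\le v}$ symmetrically, and let $\pi_v$ be the projection to $A_v$.

Since $|J|=\prod_v|\pi_v(J_{\ge v})|$, at most $\log s$ nodes have $\pi_v(J_{\ge v})\ne A_v$. The same holds for $J_{\le v}$. Let $v$ be any node outside these two exceptional sets.

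Given $g,g'\in A_v$, lift $g$ to $J_{\ge v}$ and $g'$ to $J_{\le v}$. The commutator of the lifts equals $[g,g']$ at $v$ and is trivial elsewhere. As $t\ge5$, commutators generate $A_v$. Hence $A_v\le J$, and $v$ is not in the support. ∎

For an occurrence $a$ in $G_0$, the *trace* of a gate is $\sigma(u)=\{i:a_i\in\mathrm{supp}(u)\}$. The trace of an arc is the union of the traces of its two ends.

**Lemma B.2 (Hidden Occurrence).** Let $Z$ have rational probabilities and $\eta>0$, and let $w>\delta>0$. There are graphs $G=G_0[t]$ with arbitrarily large $m$ that have the following property. For every equivariant network on $G$ of size at most $m^{w-\delta}$, there is an occurrence in $G_0$ for which every trace $X$ of a gate or arc satisfies $H(X)<w\eta$. If $Z$ is oriented, then $G$ is $kt$-degenerate.

*Proof.* Let $N$ be a large common denominator of the probabilities. Let $\Omega$ be the set of $k\times N$ arrays whose columns have exactly the frequencies of $Z$, and view each array as the $k$-tuple of its rows.

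The nodes of type $i$ in $G_0$ are the elements of $\Omega_{\{i\}}$. For $ij\in E(F)$, the edges between types $i$ and $j$ are the elements of $\Omega_{\{i,j\}}$. There are no other edges. Every element of $\Omega$ is an occurrence.

The projection $\Omega_X$ consists of all arrays with the frequencies of $Z_X$. By Appendix A.2,
$$N^{-O(1)}2^{NH(X)}\le|\Omega_X|\le2^{NH(X)}.$$
In particular $m=O(2^{N\eta})$, and $m\to\infty$ with $N$. Column permutations act transitively on $\Omega$, so a uniformly random $a\in\Omega$ has a uniformly random restriction $a_X$.

Let the network have size $s\le m^{w-\delta}$, and fix $X$ with $H(X)\ge w\eta$. By Lemma B.1, the trace of a given gate or arc contains $X$ with probability at most
$$(4\log s)^k/|\Omega_X|\le N^{O(1)}2^{-Nw\eta}.$$
A union bound over all gates, arcs and sets $X$ gives $N^{O(1)}2^{-N\delta\eta}$, which is less than $1$ for large $N$.

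If $Z$ is oriented, each node of $G_0$ has at most one neighbour of each later type. Ordering the nodes of $G$ by type then shows that $G$ is $kt$-degenerate. ∎

**The gadget.** Fix an occurrence $a$ in $G_0$. Let $\Gamma_i\le\mathbb F_2^{E(F)}$ consist of the even-weight vectors supported on the edges at $i$. Label the twins of $a_i$ bijectively by $\Gamma_i\times[t/|\Gamma_i|]$.

A vector in $\Gamma_i$ permutes these twins by translating the first component. This permutation is even, because $t/|\Gamma_i|$ is even. Consequently:

> $(\ast)$ If $i\notin\sigma(u)$, then translations at $i$ fix the gate $u$, and applying them to the input does not change its value.

A *gadget edge* joins a twin of $a_i$ to a twin of $a_j$, for some $e=ij\in E(F)$. We describe it by $(e,\alpha,\alpha')$, where $\alpha\in\Gamma_i$ and $\alpha'\in\Gamma_j$ are the first components of the two labels. In the next two proofs, all other edges have weight zero.

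### B.3 Lower Bounds

**Proof of Theorem 4.2.** We may assume $\varepsilon<1$. By continuity of entropy, there is a $Z$ with rational probabilities such that
$$w:=\min_T\max_\beta H(\beta)/\eta>\mathrm{entw}(F)-\varepsilon/2.$$
Apply Lemma B.2 with $\delta=\varepsilon/2$. Suppose a smooth equivariant network of size at most $m^{w-\delta}$ approximates $F$, and place the gadget on its hidden occurrence. We will build a tree decomposition of $F$ in which every bag lies in a trace. This contradicts the definition of $w$.

For $\theta\in\mathbb R^{E(F)}$, give the gadget edge $(e,\alpha,\alpha')$ the weight $\theta_e(-1)^{\alpha_e+\alpha'_e}$. Every gate is then a smooth function of $\theta$ near $0$. For nonempty $D\subseteq E(F)$, let $c_D(u)$ be the mixed derivative of $u$ at $\theta=0$, taken once in each $\theta_e$ with $e\in D$. Let $\partial D$ be the set of vertices incident both to an edge in $D$ and to an edge outside $D$.

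*Step 1: $c_{E(F)}(y)\ne0$.* Let $\ell=|E(F)|$, and regard $y$ as a function of arbitrary gadget weights. We have $M\le y\le KM$ on small nonnegative inputs, and $M$ is homogeneous of degree $\ell$. So the Taylor terms of $y$ of degree below $\ell$ vanish, and its degree-$\ell$ part $P$ satisfies $M\le P\le KM$ on the nonnegative orthant.

If a set of gadget edges contains no occurrence, then $P$ vanishes on nonnegative inputs supported on that set. It therefore vanishes on all inputs supported there. Hence the variables of each monomial of $P$ include the edges of an occurrence. Since the degree is $\ell$, each monomial is exactly the product over one occurrence.

The group $L$ acts transitively on the occurrences in the gadget and preserves $P$. Thus $P=\kappa M$ for some $\kappa\ge1$. On our signed input, the signs in every occurrence multiply to $1$, because all labels have even weight. Therefore $c_{E(F)}(y)=\kappa t^k\ne0$.

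*Step 2: if $c_D(u)\ne0$, then $\partial D\subseteq\sigma(u)$.* Suppose $i\in\partial D\setminus\sigma(u)$, and choose edges $e\in D$ and $e'\notin D$ at $i$. The translation by $1_e+1_{e'}$ at $i$ negates $\theta_e$ and $\theta_{e'}$. By $(\ast)$, the value of $u$ is unchanged. So $c_D(u)=-c_D(u)$, a contradiction.

*Step 3: if $c_D(u)\ne0$, then the graph formed by $D$ has a tree decomposition in which every bag lies in a trace and some bag contains $\partial D$.* We use induction along the network.

- If $u$ is an input gate, then $D$ is a single edge, which equals $\sigma(u)$. One bag suffices.
- If $u$ is a sum gate, then some argument has $c_D\ne0$, and the induction hypothesis applies to it.
- If $u$ is an update gate, the chain rule gives a partition $D=D_1\sqcup\dots\sqcup D_p$ into nonempty sets and arguments $u_1,\dots,u_p$, not necessarily distinct, with $c_{D_j}(u_j)\ne0$ for all $j$.

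In the last case, Step 2 and Lemma B.1 show that $\beta=\bigcup_j\partial D_j$ lies in $\sigma(u)$. Create a bag $\beta$. For each $j$, join it to a bag containing $\partial D_j$ in the decomposition for $D_j$. A vertex shared by two parts lies in the boundary of both, so the result is a tree decomposition. Also $\partial D\subseteq\beta$.

Applying Step 3 to $y$ and $D=E(F)$ gives the required decomposition. ∎

**Proof of Theorem 4.3.** Again assume $\varepsilon<1$. Choose $Z$ with rational probabilities and a bramble $\mathcal B$ such that
$$w:=\min_{X\text{ covers }\mathcal B}H(X)/\eta>\mathrm{ebw}(F)-\varepsilon/2.$$
Apply Lemma B.2 with $\delta=\varepsilon/2$ to a network of size at most $m^{w-\delta}$. Then no trace covers $\mathcal B$.

For $\tau\in\mathbb F_2^{E(F)}$, let $x^\tau$ give the gadget edge $(e,\alpha,\alpha')$ weight $1$ if $\alpha_e+\alpha'_e=\tau_e$, and weight $0$ otherwise. Choosing all labels to be zero shows that $M(x^0)>0$. Summing the edge equations shows that $M(x^{1_e})=0$ for every $e$. The translation by $\gamma\in\Gamma_i$ sends $x^\tau$ to $x^{\tau+\gamma}$.

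*Claim.* If $B\in\mathcal B$ is disjoint from $\sigma(u)$ and $e$ has an endpoint in $B$, then $u(x^\tau)=u(x^{\tau+1_e})$ for all $\tau$.

We prove this by induction along the network. An input gate depends on $\tau_e$ only if its trace is $e$, which is excluded. For an update gate, $B$ is disjoint from the traces of all arguments, so the induction hypothesis applies to each of them.

For a sum gate $u$, group the arguments by trace, and consider the group with trace $Y$. The set $\sigma(u)\cup Y$ is the trace of an arc, so some $B'\in\mathcal B$ avoids it. Choose an edge $e'$ with an endpoint in $B'$.

The set $B\cup B'$ is connected and avoids $\sigma(u)$. Walking through it from $e$ to $e'$ expresses $1_e+1_{e'}$ as a sum of vectors from groups $\Gamma_i$ with $i\notin\sigma(u)$. The corresponding translations fix $u$ and preserve traces, so they permute our group of arguments. The sum over the group is therefore the same on $x^{\tau+1_e}$ as on $x^{\tau+1_{e'}}$. By induction, applied with $B'$, it is also the same on $x^\tau$. Adding over all groups proves the claim.

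The output has empty trace. Hence $y(x^0)=y(x^{1_e})$ for some $e$, and the network does not detect $F$.

For the last statement, let $F$ have treewidth $w_0$. Independent uniform bits and the bramble from [18] give $\mathrm{ebw}(F)\ge(w_0+1)/2$. Since $H(\{i\})\le\eta$ for every $Z$ and $i$, we also have $\mathrm{entw}(F)\le w_0+1$. ∎

### B.4 Sparse Graphs and Examples

**Proof of Theorem 4.4.** For the lower bounds, take $Z$ to be oriented in the two preceding proofs. Rounding the probabilities without changing the support keeps it oriented. By Lemma B.2, the resulting graphs are $k2^{k+1}$-degenerate.

For the upper bound, repeatedly delete all nodes of current degree at most $d$. Let $\phi(v)$ be the round in which $v$ is deleted. This is an invariant, and each $v$ has at most $d$ neighbours $v'$ with $\phi(v')\ge\phi(v)$.

An occurrence $a$ orders $[k]$ lexicographically by $(\phi(a_i),i)$. Split the occurrences according to this order, and run Algorithm 1 on each of the at most $k!$ parts.

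Let $Z$ be uniform on a stratum, and direct the edges of $F$ from earlier to later vertices. Then $H(Z_j\mid Z_i)\le\log d$ for every directed edge $i\to j$. Let $Z'_i$ list all $Z_j$ with $j$ reachable from $i$, including $j=i$. The tuple $Z'$ is oriented, and its edge entropies are at most $\log m+k\log d$.

Since $Z'_X$ determines $Z_X$, some decomposition satisfies
$$H(Z_\beta)\le\mathrm{entw}^{\to}(F)\,(\log m+k\log d)$$
for all bags. The rest of the proof of Theorem 4.1 is unchanged. ∎

**Proof of Corollary 4.5.** By Theorems 4.1, 4.3 and 4.4, it suffices to bound the bramble variant from below and the entropic width from above. For lower bounds, we give each member of a bramble an independent uniform bit, and let $Z_i$ list the bits of the members containing $i$. Every cover then determines all the bits. For upper bounds, we scale entropies so that $\eta=1$.

*Cliques.* The singletons form a bramble and give the lower bound $k/2$. Shearer's inequality gives $H([k])\le k/2$. For oriented $Z$, the first variable determines all the others, so the exponent is $1$.

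*Cycles.* Put $\ell=\lceil k/2\rceil$. If $k=2\ell-1$, the $k$ paths on $\ell-1$ vertices form a bramble, and each edge meets $\ell$ of them. This gives the lower bound $2-1/\ell$. If $k=2\ell$, replace one vertex of that example by two adjacent vertices that belong to the same members.

For the upper bound, first suppose that some vertex $i$ has entropy at most $1-1/\ell$. Use the bags $\{i\}\cup e$ for the edges $e$ of the path $C_k-i$. Otherwise $H(Z_j\mid Z_i)<1/\ell$ on every edge. Then split the cycle into two paths with at most $\ell$ edges each, and use them as bags. In both cases every bag has entropy at most $2-1/\ell$.

*The oriented 6-cycle.* The bramble $\{1,2,3\},\{3,4,5\},\{5,6,1\}$ gives the lower bound $3/2$. Its tuple is oriented, with the odd vertices first.

Conversely, an acyclic orientation of $C_6$ has at most three sources. The set reachable from a source has entropy at most $1$. With at most two sources, these sets are the bags of a decomposition. With three sources, add a central bag consisting of the three sinks. Any two sinks are determined by one source, so this bag has entropy at most $3/2$ by Shearer's inequality. ∎

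### B.5 Time Complexity

**Proof of Theorem 4.6.**

*The motif.* A *diamond* has vertices $a,b,c,d$ and all edges except $ab$. The *core* $W$ of $F_r$ consists of $3r$ disjoint diamonds. Let $A,B,C,D$ be the sets of their $a$-, $b$-, $c$- and $d$-vertices. Writing unions by juxtaposition, define:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $X_j$ | $A$ | $C$ | $D$ | $AB$ | $ACD$ | $BCD$ |
| $v_j$ | $2r$ | $2r$ | $2r$ | $4r$ | $4r$ | $4r$ |
| $\lambda_j$ | 1 | 2 | 2 | 1 | 4 | 1 |

Put $h_j=v_j+3r$. For each $j$, add four new cliques: two *hubs* $U_j,U'_j$ with $2h_j$ vertices each, and two *connectors* $P_j,P'_j$ with $12r$ vertices each. Then add all edges:

- between any two hubs, except between $U_j$ and $U'_j$ for the same $j$;
- between $P_j$ and $U_j\cup X_j$;
- between $P'_j$ and $U'_j\cup X_j$.

Let $U$ be the union of the hubs. The graph is connected, and it has $12r$ core vertices, $144r$ hub vertices and $144r$ connector vertices.

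*Statement 1.* On a diamond, give the empty set the value $0$, each vertex $2/3$, each of the five edges $1$, and every other set $4/3$. This is the Vámos polymatroid. It is monotone, and the inequalities
$$g(Y\cup\{i\})+g(Y\cup\{j\})\ge g(Y\cup\{i,j\})+g(Y)$$
follow for $|Y|=0,1,2$ from $\tfrac43\ge\tfrac43$, $2\ge\tfrac43+\tfrac23$ and $\tfrac83\ge\tfrac43+\tfrac43$, respectively.

Let $g$ be the sum of these functions over all diamonds, plus $1/2$ for each hub vertex and $1/3$ for each connector vertex. Then $g$ is a polymatroid with $g(e)\le1$ on every edge. Moreover,
$$g(U)=72r,\quad g(U_j)=g(U'_j)=h_j,\quad g(X_j)=v_j,\quad g(P_j)=g(P'_j)=4r\ge v_j.$$

Take any tree decomposition. For each hub or connector $Q$ in turn, delete its vertices from every bag that does not contain all of $Q$. The result is still a tree decomposition, because $Q$ together with any one of its neighbours is a clique. This does not increase $g$ on any bag. So we may assume that every bag contains each hub and connector entirely or not at all.

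If $U_j$ and $U'_j$ share a bag for every $j$, the subtrees of all hubs intersect pairwise. Some bag then contains $U$ and has value at least $72r$.

Otherwise, fix $j$ for which these two subtrees are disjoint. Let $\beta,\beta'$ be the first two bags on the shortest path from the subtree of $U_j$ to that of $U'_j$. The subtree of every other hub meets both subtrees, so it contains this path. Hence $\beta\supseteq U\setminus U'_j$.

The set $\beta\cap\beta'$ avoids $U_j\cup U'_j$ and separates these two hubs. For every $z\in X_j$, there is a five-vertex path through $U_j,P_j,z,P'_j,U'_j$. Therefore $\beta$ contains $P_j$, or $P'_j$, or all of $X_j$. In each case
$$g(\beta)\ge72r-h_j+v_j=69r.$$

*Statement 2.* The core, each hub and each connector have a perfect matching. For each of these parts, list the candidate tuples by choosing an edge of $G$ with the right types for every matching edge. This gives at most $m^{6r}$ tuples for the core, $m^{h_j}$ for each of $U_j$ and $U'_j$, and $m^{6r}$ for each connector.

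Keep the core tuples that are occurrences of the core, and stratify them by Algorithm 1. This takes time $\tilde O(m^{6r})$ and gives $\tilde O(1)$ strata.

Consider the uniform distribution on a stratum $S$. Each of $AC,AD,CD,BC,BD$ has a perfect matching with $3r$ edges, so its entropy is at most $3r\log m$. Inequality (2) gives
$$\sum_j\lambda_jH(X_j)\le33r\log m.$$
On the other hand, $\sum_j\lambda_jv_j=34r$ and $\sum_j\lambda_j=11$. Hence some $j$ satisfies $H(X_j)\le(v_j-r/11)\log m$. By Proposition 3.3,
$$|S_{X_j}|=\tilde O(m^{v_j-r/11}).$$
The algorithm finds an index with this property by minimizing $|S_{X_j}|/m^{v_j}$.

For this stratum, use the decomposition with a root bag $\beta_0$ and two children $\beta_1,\beta_2$, where
$$\beta_0=W\cup\bigl(U\setminus(U_j\cup U'_j)\bigr),\quad\beta_1=X_j\cup(U\setminus U'_j),\quad\beta_2=X_j\cup(U\setminus U_j).$$
For each $i$, add the leaves $X_i\cup P_i\cup U_i$ and $X_i\cup P'_i\cup U'_i$. Attach them to $\beta_0$ if $i\ne j$, and to $\beta_1$ and $\beta_2$ respectively if $i=j$. Every edge lies in a bag, since $U_j$ and $U'_j$ are not adjacent. The bags containing any given vertex are connected.

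Let the table of a bag $\beta$ be the Cartesian product of $S_{\beta\cap W}$ with the lists of the hubs and connectors in $\beta$. Up to polylogarithmic factors, the table sizes have the following exponents:

| Bag | Exponent at most |
|---|---|
| $\beta_0$ | $6r+72r-2h_j\le68r$ |
| $\beta_1,\beta_2$ | $(v_j-r/11)+72r-h_j=69r-r/11$ |
| each leaf | $6r+6r+7r=19r$ |

Evaluate recurrence (1) on these tables in the given semiring, giving non-edges the weight zero. With sorting, this takes $\tilde O(m^{69r-r/11})$ operations.

The root bag contains the whole core, so the root table enforces membership in $S$. The root values therefore add up to the weighted count of exactly those occurrences whose core part lies in $S$. The strata partition the occurrences of the core, so summing over them gives $M(x)$ exactly. ∎
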